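# The Efficiency Cost of Imposing True Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

True equality restrictions can be imposed without making any linear combination of the parameters less precise. This paper determines how far inequality restrictions fall short of that property. We work in the Gaussian limit experiment, with the restrictions forming a convex cone with nonempty interior. Let $k$ be the risk that the restricted estimator saves at the vertex; for linearly independent constraints it is the expected number that bind. For any $p$ linear inequalities and any nonsingular covariance matrix, every estimator that obeys the constraints multiplies the mean squared error of some linear combination, at some parameter value satisfying them, by at least $ck/\log^5(ep/\omega)$. Here $\omega$ is the aperture of the cone. The restricted estimator never multiplies it by more than $1+k$. For a general convex cone in $\mathbb R^m$ the lower bound is $k(m/\omega)^{-o(1)}$. We also study estimators that may violate the constraints but lose nothing, under any quadratic loss, when the constraints hold. With $p$ well-conditioned constraints their largest saving is of order $\sqrt p$, up to logarithms. With $p$ monotonicity constraints and identity covariance it is of order $p$.

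## 1 Introduction

Economic theory often supplies inequalities: a coefficient has a known sign, a production function is monotone, a Slutsky matrix is negative semidefinite. Estimates are routinely made to obey such restrictions, on the grounds that correct restrictions improve efficiency. For equalities the argument is complete. The efficient restricted estimator satisfies the restrictions and has a smaller asymptotic variance matrix, so it is preferred under every quadratic loss. For inequalities the usual guarantee covers a single loss, the one that defines the projection. Bakhitov (2020), who shrinks extremum estimators towards inequality constraints, also fixes a weight matrix in advance, and the amount of shrinkage depends on it. Published estimates, however, are used by readers with different losses.

We ask whether any estimator can use true inequalities in the way equalities are used. Call an estimator *range-preserving* if it always satisfies the constraints. Its *inflation factor* is the largest ratio of its mean squared error to that of the unrestricted estimator, over all linear combinations and all parameter values at which the constraints hold. Let $\rho^*$ be the infimum of this factor over range-preserving estimators in the Gaussian limit experiment. Under equality constraints $\rho^*\le1$.

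Our main result is that $\rho^*$ is governed by $k$, the total risk that the restricted estimator saves at the vertex of the constraint cone. For linearly independent constraints, $k$ is the expected number of binding constraints. For $p$ linear inequalities defining a cone of aperture $\omega>0$, we prove
$$
\frac{c\,k}{\log^5(ep/\omega)}\le\rho^*\le1+k .
$$
Up to logarithms, the whole saving therefore reappears as a loss on one linear combination, and no range-preserving estimator avoids this. We extend the result to all convex cones with interior, at the price of a factor that grows more slowly than any power of $m/\omega$, where $m$ is the number of parameters. For well-conditioned sign and Slutsky restrictions we remove the logarithms. With uncorrelated sign restrictions, 21 constraints are enough to rule out an inflation factor of one.

We then drop the requirement that the estimate satisfy the constraints, and require an inflation factor of one instead. Gains remain possible, and we give explicit estimators. For $p$ well-conditioned constraints the largest saving is of order $\sqrt p$ up to logarithms, although the restricted estimator saves order $p$. For monotonicity constraints with identity covariance it is of order $p$.

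The efficiency gain from a priori restrictions, including inequalities, is the subject of Rothenberg (1973). Later work examines particular estimators. Lee (1981) shows that isotonic regression improves each coordinate, and Lee (1988) shows that this fails for a tree order with many treatments. Rueda and Salvador (1995) obtain positive results for linear combinations under one or two constraints, and Fernández, Rueda and Salvador (1999) obtain negative ones in higher dimensions. Shinozaki and Chang (1999) show that the restricted maximum likelihood estimator of nonnegative means improves all linear combinations if and only if there are at most four means. Kubokawa and Strawderman (2011) find a similar failure for generalized Bayes estimators. Freyberger and Kappenberg (2026) study the minimax choice of the projection metric under linear inequalities, and give an example in which the inverse-covariance projection raises a quadratic risk. Our lower bounds apply to all estimators, and are not tied to a particular cone.

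It is classical that range-preserving estimators are typically biased (Hoeffding, 1983). The closest quantitative result we know is that of Abowd et al. (2021), who prove that nonnegative differentially private counts must lose accuracy either on the cells or on their total. Their result concerns those specific queries under a privacy constraint.

The proofs draw on convex geometry. For polyhedral cones we use a Gaussian variant of the extremal ellipsoid of John (1948). For general cones we combine analytic continuation of the bias with an entropy argument and a theorem of Bizeul and Klartag (2025). The upper bound on savings uses the information inequality in the manner of Hodges and Lehmann (1951). It also uses polynomial approximation of Gaussian means, an idea familiar from Cai and Low (2011).

Section 2 sets up the model. Section 3 bounds the cost of satisfying the constraints. Section 4 studies gains that hold for every loss. Section 5 transfers the impossibility results to regular parametric models, and Section 6 concludes. Proofs are in the Appendix.

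Throughout, $Z$ is a standard normal vector, $|x|$ is the Euclidean norm, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. For matrices, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Model

The data have distribution $P_{n,\theta}$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^m$. Theory restricts $\theta$ to
$$
\Theta_0=\{\theta\in\Theta: r(\theta)\in\mathcal K\},
$$
where $\mathcal K$ is a closed convex cone in a Euclidean space and is not the whole space.

**Example 1.** With $\mathcal K=[0,\infty)^p$ we obtain $p$ inequalities $r(\theta)\ge0$, as in Bakhitov (2020). Sign restrictions and monotonicity or concavity on a grid have this form.

**Example 2.** Let $-r(\theta)$ be the symmetric $J\times J$ Slutsky matrix of the goods other than the numeraire. Then $\mathcal K$ is the cone of positive semidefinite matrices.

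### 2.1 Local asymptotic framework

We localize at a point $\theta_0$ where the restrictions bind, after discarding those that are slack.

**Assumption 1.** The model is locally asymptotically normal at $\theta_0$, with nonsingular information matrix $\Omega^{-1}$.

**Assumption 2.** We have $r(\theta_0)=0$, the function $r$ is differentiable at $\theta_0$ with derivative $R$, and $Rv\in\operatorname{int}\mathcal K$ for some $v$.

Assumption 2 allows dependent constraints and more constraints than parameters. Under $\theta=\theta_0+h/\sqrt n$, the limit experiment is
$$
X\sim\mathcal N(h,\Omega),\qquad h\in\mathcal C=\{h:Rh\in\mathcal K\}.
$$
The observation $X$ represents the efficient unrestricted estimator. From now on $\mathcal C$ is any closed convex cone with nonempty interior, other than $\mathbb R^m$. Unless stated otherwise, we choose coordinates in which $\Omega=I$. The restricted estimator is then the Euclidean projection $\Pi X$ onto $\mathcal C$.

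Two numbers describe the cone:
$$
k=\mathbb E\operatorname{dist}^2(Z,\mathcal C),\qquad
\omega=\max\{t:\ \mathcal C\text{ contains a ball of radius }t\text{ centered at a unit vector}\}.
$$
Since $\mathcal C$ lies in a half-space, $1/2\le k\le m$ and $0<\omega\le1$. We call $\omega$ the aperture. The orthogonality of $\Pi Z$ and $Z-\Pi Z$, together with Stein's identity, gives
$$
k=m-\mathbb E|\Pi Z|^2=\mathbb E\operatorname{tr}\big(I-D\Pi(Z)\big).\tag{1}
$$
Thus $k$ is the saving of the restricted estimator at $h=0$. For linearly independent constraints it is also the expected number that bind (see Meyer and Woodroofe, 2000).

In Example 1 we write $\mathcal C=\{h:\nu_i'h\ge0,\ i\le p\}$ with unit vectors $\nu_i$. The matrix $\Xi=(\nu_i'\nu_j)$ is the correlation matrix of the estimated constraints. When it is nonsingular, $\omega^2\ge\lambda_{\min}(\Xi)/p$.

### 2.2 Efficiency under every loss

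For an estimator $\delta(X)$, let $M(h)=\mathbb E_h(\delta-h)(\delta-h)'$. Its inflation factor is
$$
\rho(\delta)=\sup_{h\in\mathcal C}\ \sup_{u\ne0}\frac{u'M(h)u}{u'\Omega u}
=\sup_{h\in\mathcal C}\ \sup_{W\succ0}\frac{\operatorname{tr}(WM(h))}{\operatorname{tr}(W\Omega)} .
$$
Only values of $h$ that satisfy the constraints enter this definition. We set
$$
\rho^*=\inf\{\rho(\delta):\ \delta\text{ takes values in }\mathcal C\}.
$$
Randomization does not help, because averaging over it preserves the range and reduces $M(h)$.

**Lemma 1.** *Every estimator has $\rho(\delta)\ge1$, and $\rho(\Pi)\le1+k$.*

## 3 The Cost of Satisfying the Constraints

The following two theorems are the main results of the paper.

**Theorem 1.** *Let $\mathcal C$ be defined by $p$ linear inequalities and have aperture $\omega>0$. Then*
$$
\frac{c\,k}{\log^5(ep/\omega)}\le\rho^*\le1+k .
$$

**Theorem 2.** *Let $\mathcal C\neq\mathbb R^m$ be any closed convex cone with aperture $\omega>0$, and put $\ell=\log(em/\omega)$. Then*
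$$
k\,\exp\!\Big(-C\sqrt{\ell\log(e\ell)}\Big)\le\rho^*\le1+k .
$$

Consider a sequence of problems in which $k$ grows at least like a positive power of $m$, and $1/\omega$ grows at most like a power of $m$. Theorem 2 gives $\rho^*=k^{1-o(1)}$, whatever the shape of the restrictions. The requirement of a nonempty interior is what separates inequalities from equalities. For a subspace, $k$ is the codimension, and yet $\rho^*\le1$.

The intuition is as follows. Place a normal prior almost entirely inside $\mathcal C$, with less spread than the sampling noise. An estimator with small bias under this prior must, on average, move one for one with the data in the directions that the prior spans. It then also follows the noise in those directions, and the noise is large enough to carry it out of $\mathcal C$. The work lies in finding, for an arbitrary cone, a prior for which this conflict has size close to $k$.

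Shrinkage estimators, such as that of Bakhitov (2020), need not satisfy the constraints. The theorems restrict them as well.

**Corollary 1.** *For any estimator, let $V(\delta)=\sup_{h\in\mathcal C}\mathbb E_h\operatorname{dist}^2(\delta,\mathcal C)$. Then*
$$
\sqrt{\rho(\delta)}+\sqrt{V(\delta)}\ge\sqrt{\rho^*}.
$$

The unrestricted estimator has $\rho=1$ and $V=k$. The restricted estimator has $\rho\le1+k$ and $V=0$. Apart from the factors in Theorems 1 and 2, no compromise makes both quantities small relative to $k$.

### 3.1 Sign, monotonicity and Slutsky restrictions

In the leading examples the logarithms can be removed.

**Proposition 1.**

*(a) Suppose that $\nu_1,\dots,\nu_p$ are linearly independent and that $q$ of them are mutually orthogonal. Then $\rho^*\ge q/60$.*

*(b) If $\Xi=I_p$ and $p\ge21$, no range-preserving estimator has $\rho(\delta)=1$.*

*(c) Let $\mathcal C$ be the positive semidefinite cone in the space of symmetric $J\times J$ matrices. Let $\Omega$ have condition number $\kappa$ with respect to the trace inner product. Then $cJ^2/\kappa\le\rho^*\le1+J(J+1)/2$.*

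For the restrictions $h_1\le\dots\le h_m$ with $\Omega=I$, part (a) gives $\rho^*\ge\lfloor m/2\rfloor/60$. By part (b) and Shinozaki and Chang (1999), the largest number of uncorrelated sign restrictions that can be imposed at no cost lies between 4 and 20.

## 4 Gains That Hold for Every Loss

We now allow $\delta$ to leave $\mathcal C$, but require $M(h)\preceq I$ for all $h\in\mathcal C$. The largest total saving compatible with this requirement is
$$
\Gamma^*=\sup\{m-\operatorname{tr}M(h):\ h\in\mathcal C,\ \rho(\delta)=1\}.
$$

**Theorem 3.**

*(a) Let $\mathcal C$ be defined by $p$ linearly independent inequalities, and let $\kappa$ be the condition number of $\Xi$. Then*
$$
c\sqrt{p/\kappa}\le\Gamma^*\le C\kappa\sqrt p\,\log^{3/2}(ep).
$$

*(b) Let $\mathcal C=\{h_1\le\dots\le h_m\}$, with $\Omega=I$ and $m\ge4$. Then $cm\le\Gamma^*\le m$.*

The lower bound in (a) is attained at $h=0$ by an explicit estimator. Put $\varphi(t)=-\log(1+e^{-t})$ and $\l =\lambda_{\max}(\Xi)$, and define
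$$
\psi(x)=\frac1{\sqrt{p\l}}\sum_{i=1}^p\big(\varphi(\nu_i'x)-\mathbb E\varphi(Z_1)\big),\qquad
\delta(x)=x+e^{-49/8}\,e^{-\psi(x)}\nabla\psi(x).\tag{2}
$$
The constant in (2) is not optimized.

In the setting of (a), $\operatorname{dist}^2(z,\mathcal C)\ge\sum_i(-\nu_i'z)_+^2/\l$, so $k\ge p/(2\kappa)$. For bounded $\kappa$, only a vanishing fraction of the saving of the restricted estimator can therefore be kept without harming some user. Monotonicity is different because the single contrast $h_m-h_1$ bounds all the increments at once. The estimator in (b) smooths the data when that contrast appears small.

## 5 Asymptotic Risk

We return to the original model and coordinates. Let $\mathcal C_+=\{h:Rh\in\operatorname{int}\mathcal K\}$, which is dense in $\mathcal C$. For $h\in\mathcal C_+$, the point $\theta_n=\theta_0+h/\sqrt n$ belongs to $\Theta_0$ for all large $n$. As in Hansen (2016) and Bakhitov (2020), we trim the loss to avoid moment conditions. For an estimator sequence $T=\{T_n\}$, define
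$$
\mathcal R_T(h,u)=\lim_{\zeta\to\infty}\limsup_{n\to\infty}\mathbb E_{\theta_n}\min\big\{n\big(u'(T_n-\theta_n)\big)^2,\zeta\big\}.
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and compute $\rho^*$ and $\Gamma^*$ for the cone $\Omega^{-1/2}\mathcal C$.*

*(a) If $P_{n,\theta_0}(T_n\in\Theta_0)\to1$, then $\sup_{h\in\mathcal C_+,\,u\ne0}\mathcal R_T(h,u)/u'\Omega u\ge\rho^*$.*

*(b) Suppose $\mathcal R_T(h,u)\le u'\Omega u$ for all $h\in\mathcal C_+$ and all $u$. Let $u_1,\dots,u_m$ be the columns of $\Omega^{-1/2}$. Then $\sum_j\mathcal R_T(h,u_j)\ge m-\Gamma^*$ for every $h\in\mathcal C_+$.*

No regularity is required of $T$. Part (a) covers constrained extremum estimators with any criterion or weight matrix. When $\Theta_0$ is convex, it also covers posterior means under any prior on $\Theta_0$.

## 6 Conclusion

We have shown that, up to the factors in Theorems 1 and 2, the risk saved by imposing conic inequality constraints is also the factor by which every range-preserving estimator must inflate the risk of some linear combination. Unlike equalities, a large well-conditioned system of inequalities cannot be imposed without favoring some losses over others.

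The general bounds are not exact. Their constants are small, and we do not know the optimal dependence on $p$, $m$ and $\omega$. The order of $\Gamma^*$ for a general cone and the exact threshold in Proposition 1(b) also remain open.

## References

Abowd, J. et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. *Advances in Neural Information Processing Systems* 34.

Bakhitov, E. (2020). Frequentist shrinkage under inequality constraints. arXiv:2001.10586.

Bizeul, P. and B. Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Fernández, M. A., C. Rueda and B. Salvador (1999). The loss of efficiency estimating linear functions under restrictions. *Scandinavian Journal of Statistics* 26.

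Freyberger, J. and J. Kappenberg (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics* 190.

Hodges, J. L. and E. L. Lehmann (1951). Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium*.

Hoeffding, W. (1983). Unbiased range-preserving estimators. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience.

Kubokawa, T. and W. E. Strawderman (2011). Non-minimaxity of linear combinations of restricted location estimators and related problems. *Journal of Statistical Planning and Inference* 141.

Lee, C. I. C. (1981). The quadratic loss of isotonic regression under normality. *Annals of Statistics* 9.

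Lee, C. I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Annals of Statistics* 16.

Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28.

Rothenberg, T. J. (1973). *Efficient Estimation with A Priori Information*. Yale University Press.

Rueda, C. and B. Salvador (1995). Reduction of risk using restricted estimators. *Communications in Statistics: Theory and Methods* 24.

Shinozaki, N. and Y.-T. Chang (1999). A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means. *Statistics & Decisions* 17.

## Appendix A. Lemmas and Proofs

Consider an estimator with $\rho=\rho(\delta)<\infty$, and write $\mu(h)=\mathbb E_h\delta$ and $b(h)=\mu(h)-h$. Since $\delta(Z)$ is square integrable, $\mu$ is finite and smooth on $\mathbb R^m$, with $D\mu(h)=\mathbb E[(\delta(h+Z)-h)Z']$. By the Cauchy–Schwarz inequality,
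$$
|b(h)|\le\sqrt\rho,\qquad\|D\mu(h)\|\le\sqrt\rho,\qquad\mathbb E_h|\delta-h|^2\le m\rho\qquad(h\in\mathcal C).\tag{A.1}
$$
The dual cone is $\mathcal C^*=\{y:y'h\ge0\text{ for all }h\in\mathcal C\}$. We use the standard Gaussian concentration bounds: if $f$ is $L$-Lipschitz, then
$$
\operatorname{Var}f(Z)\le L^2,\qquad \mathbb Ee^{f(Z)}\le e^{\mathbb Ef(Z)+L^2/2},\qquad \mathbb P\big(f(Z)\ge\mathbb Ef(Z)+Lt\big)\le e^{-t^2/2}.
$$

### A.1 Proof of Lemma 1

Take $h\in\mathcal C$ and a unit vector $u\in\mathcal C$, and let $f(t)=u'b(h+tu)$ for $t\ge0$. The information inequality gives
$$
f(t)^2+(1+f'(t))^2\le u'M(h+tu)u\le\rho.\tag{A.2}
$$
If $\rho<1$, then $f'\le\sqrt\rho-1<0$. This makes $f$ unbounded, contradicting (A.2).

The map $\Pi$ is 1-Lipschitz, so the covariance matrix of $\Pi X$ is at most $I$. Its squared bias is at most $\mathbb E\operatorname{dist}^2(h+Z,\mathcal C)$. This is at most $k$, because $h+\mathcal C\subset\mathcal C$. ∎

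We record what (A.2) says when $\rho=1$. It gives $f'\le-f^2/2$, so a negative value of $f$ would make $f$ unbounded. Hence
$$
f'\le0,\qquad0\le f\le f(0),\qquad1-u'M(h)u\le-2f'(0).\tag{A.3}
$$

### A.2 Proof of Theorem 1

The next lemma pairs a normal law that nearly lies in $\mathcal C$ with one that nearly lies in $\mathcal C^*$.

**Lemma 2.** *Let $\delta$ be range-preserving. Let $a,\bar h\in\mathbb R^m$, and let $T,U\succeq0$ commute, with $\|U\|\le1$. Put*
$$
A=TU,\qquad\eta=\mathbb P(\bar h+UZ\notin\operatorname{int}\mathcal C),\qquad\varepsilon=\|\operatorname{dist}(a-AZ,\mathcal C^*)\|_2 .
$$
*Then*
$$
\operatorname{tr}A-|a'\bar h|\le\sqrt\rho\,\Big[2|a|+\|T\|_F+3\eta\operatorname{tr}A+\varepsilon\big(|\bar h|+2\sqrt m\big)\Big].
$$

*Proof.* Fix $h\in\mathcal C$. The projection of $a-AZ$ onto $\mathcal C^*$ has a nonnegative inner product with $\delta(h+Z)$. Taking expectations and using (A.1),
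$$
\operatorname{tr}\big(A\,D\mu(h)\big)\le|a'h|+|a|\sqrt\rho+\varepsilon\big(|h|+\sqrt{m\rho}\big).\tag{A.4}
$$

Let $\beta(z)=b(\Pi(\bar h+Uz))$. By (A.1) and $\rho\ge1$, we have $|\beta|\le\sqrt\rho$ and $|\beta(z)-\beta(y)|\le2\sqrt\rho\,|U(z-y)|$. Stein's identity gives
$$
\mathbb E\big[\operatorname{tr}A+\operatorname{tr}(T\,D\beta(Z))\big]=\operatorname{tr}A+\mathbb E[(TZ)'\beta(Z)]\ge\operatorname{tr}A-\sqrt\rho\,\|T\|_F .
$$

When $h=\bar h+UZ$ is interior to $\mathcal C$, the integrand on the left equals $\operatorname{tr}(A\,D\mu(h))$, which is bounded by (A.4). Otherwise it is at most $3\sqrt\rho\operatorname{tr}A$, as one sees in a common eigenbasis of $T$ and $U$. The lemma follows from $\mathbb E|a'h|\le|a'\bar h|+|a|$ and $\mathbb E|h|\le|\bar h|+\sqrt m$. ∎

We now prove the lower bound of the theorem. We may assume that the $\nu_i$ span $\mathbb R^m$, so that $m\le p$. Otherwise, restrict $h$ to their span, project $\delta$ onto it, and average over the orthogonal noise. This preserves $k$, $\omega$ and the range restriction, and does not increase $\rho$. Put $\ell=\log(ep/\omega)\ge1$ and $L=4\sqrt\ell$.

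*Step 1: an extremal normal law.* Over vectors $a$ and symmetric matrices $S\succ0$, minimize
$$
\tfrac12|a|^2+\tfrac12\operatorname{tr}S^2-\log\det S\qquad\text{subject to}\qquad L|S\nu_i|\le\nu_i'a,\quad i\le p .
$$
The problem is convex, has compact sublevel sets, and is strictly feasible because $\omega>0$. Let $(a,S)$ be a solution with Kuhn–Tucker multipliers $w_i\ge0$. Write $s_i=|S\nu_i|$ and $Q=L\sum_iw_i\nu_i\nu_i'/s_i$.

The first order conditions are $a=\sum_iw_i\nu_i$ and $\frac12(QS+SQ)=S^{-1}-S$. Because $S\succ0$, the second equation has the unique solution $Q=S^{-2}-I$. In particular $S\preceq I$. Complementary slackness gives
$$
d:=|a|^2=L\sum_iw_is_i=\operatorname{tr}(SQS)=\operatorname{tr}(I-S^2)\le p .
$$

*Step 2: comparison with $k$.* Let $\zeta=\max_i|\nu_i'SZ|/s_i$. Then $\mathbb E\zeta^2\le2\log(2p)+2\le L^2$, and $SZ+(\zeta/L)a\in\mathcal C$. Since $(I-S)^2\preceq I-S^2$,
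$$
\sqrt k\le|a|+\|I-S\|_F\le2\sqrt d .\tag{A.5}
$$

*Step 3: choice of a scale.* There is a unit vector $v$ with $\nu_i'v\ge\omega$ for all $i$, so $\sum_iw_i\le a'v/\omega\le\sqrt d/\omega$. If $u$ is a unit eigenvector of $S$ with eigenvalue $t$, then
$$
t^{-1}-t=u'QSu=L\sum_iw_i(\nu_i'u)\frac{\nu_i'Su}{s_i}\le\frac{L\sqrt d}{\omega}.
$$
Hence $t^{-1}\le5\sqrt\ell\,e^{\ell-1}\le e^{2\ell}$. The spectrum of $S$ is thus covered by at most $3\ell$ intervals $(s/e,s]$ with $s\le1$. For one of them, the spectral projection $P$ satisfies
$$
d_P:=\operatorname{tr}\big(P(I-S^2)\big)\ge d/(3\ell).
$$

*Step 4: application of Lemma 2.* Put $\sigma=d_P/(2dL^2)\le1$ and
$$
\bar h=\frac{\sigma}{s}a,\qquad U=\frac\sigma sSP,\qquad T=\frac{s}{\sigma L^2}QP,\qquad A=\frac{QSP}{L^2}.
$$
Then $d_P/(sL^2)\le\operatorname{tr}A\le d/s$ and $a'\bar h=d_P/(2sL^2)$, so
$$
\operatorname{tr}A-a'\bar h\ge\frac{d}{96\,\ell^2s}.
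$$
Also $\|QP\|_F\le e^2s^{-2}\sqrt{d_P}$, which gives $\|T\|_F\le2e^2\sqrt{3\ell d}/s$.

The variables $\xi_i=\nu_i'SPZ/s_i$ are centered normal with variance at most one. They satisfy
$$
\nu_i'(\bar h+UZ)\ge\frac{\sigma s_i}{s}(L+\xi_i),\qquad a-AZ=\sum_iw_i(1-\xi_i/L)\,\nu_i .
$$
Since each $\nu_i$ lies in $\mathcal C^*$, it follows that
$$
\eta\le pe^{-L^2/2}\le e^{-7\ell},\qquad\varepsilon\le\sum_iw_i\|(\xi_i/L-1)_+\|_2\le\frac{\sqrt d}{\omega}e^{-L^2/4}\le\sqrt d\,e^{-3\ell}.
$$
Now $\sqrt d\le e^\ell$ and $|\bar h|+2\sqrt m\le3e^\ell/s$. Each of the last two terms in the bracket of Lemma 2 is therefore at most $\sqrt d/s$, and the whole bracket is at most $30\sqrt{\ell d}/s$. We obtain $\sqrt\rho\ge\sqrt d/(2880\,\ell^{5/2})$. Together with (A.5) this proves the lower bound. The upper bound is Lemma 1. ∎

### A.3 Proof of Theorem 2

Here $\ell=\log(em/\omega)$. We use the following result, which does not assume symmetry of the body.

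**The $M$-bound** (Bizeul and Klartag, 2025). *There are absolute constants $C,\alpha>0$ with the following property. Let $B\subset\mathbb R^m$ be a convex body whose uniform distribution has mean zero and covariance matrix $\Sigma$, and let $\|x\|_B=\inf\{t>0:x\in tB\}$. Then $\mathbb E\|\Sigma^{1/2}Z\|_B\le C\log^\alpha(m+1)$.*

The next lemma replaces Lemma 2. It says that if $\rho$ is small, a normal law inside $\mathcal C$ stays close to $\mathcal C$ when its center is moved towards the vertex.

**Lemma 3.** *Let $\delta$ be range-preserving. Let $a\in\mathcal C$, and let $V\ne0$ be symmetric with $\mathbb P(a+VZ\notin\mathcal C)\le m^{-2}$. Then for every $K\ge2$,*
$$
\|\operatorname{dist}(a/K+VZ,\mathcal C)\|_2\le10\,\|V\|\sqrt\rho\;e^{2\sqrt{\ell\log K}} .
$$

*Proof.* Define $\sigma$ by $\log(1/\sigma)=\log K+\sqrt{\ell\log K}$. Put $\bar h=\sigma a/\|V\|$ and $U=\sigma V/\|V\|$. Let $\tilde\delta$ equal $\delta$ when $|\delta-\bar h|\le m\sqrt\rho$, and equal $\bar h$ otherwise. This estimator is range-preserving. By (A.1), its bias satisfies
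$$
|\tilde b(h)|\le\sqrt\rho+\frac{\mathbb E_h|\delta-\bar h|^2}{m\sqrt\rho}\le3\sqrt\rho+\frac{2|h-\bar h|^2}{m}\qquad(h\in\mathcal C).
$$
Moreover, $|\tilde b(h)|\le m\sqrt\rho+|h-\bar h|$ for all $h$. We have $\mathbb E|UZ|^4\le4m^2$ and $\mathbb P(\bar h+UZ\notin\mathcal C)\le m^{-2}$, so these two bounds give $\|\tilde b(\bar h+UZ)\|_2\le10\sqrt\rho$.

For $1\le t\le1/\sigma$ define
$$
F_t(z)=\mathbb E\,\tilde\delta\big(\bar h+tUz+(I+U^2-t^2U^2)^{1/2}Z\big),\qquad g_t(z)=F_t(z)-\bar h-tUz .
$$
By convexity, $F_t(z)\in\mathcal C$. At the two ends of the range,
$$
\|g_1(Z)\|_2=\|\tilde b(\bar h+UZ)\|_2\le10\sqrt\rho,\qquad\|g_{1/\sigma}(Z)\|_2\le m\sqrt\rho+\sqrt m\le10m\sqrt\rho .
$$
Adding covariances shows that
$$
g_t(z)=\mathbb E\,g_{1/\sigma}\big(t\sigma z+\sqrt{1-t^2\sigma^2}\,Z\big).
$$
This operation multiplies the Hermite component of degree $j$ by $(t\sigma)^j$. Thus $\|g_t(Z)\|_2^2=\sum_jc_jt^{2j}$ with $c_j\ge0$, and its logarithm is convex in $\log t$. Consequently
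$$
\|\operatorname{dist}(\bar h+KUZ,\mathcal C)\|_2\le\|g_K(Z)\|_2\le10\sqrt\rho\;m^{\log K/\log(1/\sigma)}\le10\sqrt\rho\,e^{\sqrt{\ell\log K}} .
$$
Multiplying by $\|V\|/(\sigma K)=\|V\|e^{\sqrt{\ell\log K}}$ proves the lemma. ∎

Let $\gamma$ be the standard normal law, and let $Y$ have the law $\gamma$ conditioned on $\mathcal C$. Denote its mean by $a\in\operatorname{int}\mathcal C$ and its covariance matrix by $S^2$, where $S\succ0$ has eigenvalues $t_1,\dots,t_m$.

*Step 1: the mass of the cone.* Let $v$ be a unit vector such that the ball of radius $\omega$ around $v$ lies in $\mathcal C$. Put $g(z)=z-\Pi z$ and $\epsilon=\omega/(2\sqrt k)<1$, and let
$$
\Psi(z)=\Pi z+\epsilon g(z)+v .
$$
This map is Lipschitz and strongly monotone, hence injective. Almost everywhere, $D\Pi$ is symmetric with eigenvalues in $[0,1]$. The weighted arithmetic–geometric mean inequality therefore gives $\det D\Psi\ge\epsilon^{\operatorname{div}g}$.

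By (1) and Markov's inequality, the set
$$
E=\{z:\ |g(z)|^2\le4k,\ \operatorname{div}g(z)\le4k,\ v'z\le1\}
$$
has $\gamma(E)\ge1/3$. On $E$ we have $\Psi(z)\in\mathcal C$ and $|\Psi(z)|^2\le|z|^2+3+4\sqrt k$. Changing variables gives $\gamma(\mathcal C)\ge\frac13\epsilon^{4k}e^{-3/2-2\sqrt k}$, and so $\log(1/\gamma(\mathcal C))\le13k\ell$.

The Kullback–Leibler divergence of $Y$ from $\gamma$ equals $\log(1/\gamma(\mathcal C))$. It is at least the divergence of $\mathcal N(a,S^2)$ from $\gamma$. Hence
$$
\tfrac12|a|^2+\sum_j\Big(\frac{t_j^2-1}{2}-\log t_j\Big)\le13k\ell .
$$
All terms on the left are nonnegative. With $N=\lceil417\ell\rceil$ we conclude that
$$
|a|^2\le26k\ell,\qquad\#\{j:t_j\le e^{-N}\}\le k/32 .\tag{A.6}
$$

*Step 2: normal laws inside the cone.* Let $Y_B$ be uniform on $B=\mathcal C\cap\{|x|^2\le m+2\}$, with mean $a_B$ and covariance matrix $\Sigma_B$. The vectors $Y$ and $Y_B$ have the same distribution of directions. Each has a length that is independent of its direction and has second moment $m$. Thus $\mathbb EYY'=\mathbb EY_BY_B'$ and $a_B=\tau a$, where $\tau=\mathbb E|Y_B|/\mathbb E|Z|$. Since $\mathbb E|Z|\ge\sqrt{2m/\pi}$, we have $\tau^2\le\pi/2$. It follows that $S^2\preceq\Sigma_B+aa'$.

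Let $\|x\|_a=\inf\{t\ge0:ta+x\in\mathcal C\}$. This is a nonnegative sublinear function, with $\|x\|_a\le2\|x\|_{B-a_B}$ and $\|ta\|_a\le|t|$. By the $M$-bound and Jensen's inequality, every symmetric $V$ with $V^2\preceq S^2$ satisfies
$$
\mathbb E\|VZ\|_a\le L_0:=2C\ell^\alpha+1 .
$$

The function $z\mapsto\|Vz\|_a$ is a supremum of linear forms $y'z$. Each of them has $|y|/\sqrt{2\pi}=\mathbb E(y'Z)_+\le L_0$, so the function is $\sqrt{2\pi}L_0$-Lipschitz. With $L=7L_0\sqrt\ell$, concentration gives $\mathbb P(La+VZ\notin\mathcal C)\le e^{-2\ell}\le m^{-2}$. Apply Lemma 3 with $La$ and $LK$ in place of $a$ and $K$. For all $K\ge1$ and all such $V$, we obtain
$$
\|\operatorname{dist}(a/K+VZ,\mathcal C)\|_2\le\|V\|\,\Delta,\qquad\Delta:=10\sqrt\rho\,e^{2\sqrt{\ell\log(LK)}} .\tag{A.7}
$$

Put $D=\Delta+|a|/K$. The next two steps show that, for an absolute constant $c_1>0$ and every $K\ge1$,
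$$
D\ge c_1\sqrt k\,\ell^{-3/2}.\tag{A.8}
$$

*Step 3: few small eigenvalues.* Suppose that fewer than $k/16$ of the $t_j$ are at most $e^{-3}$. Let $P$ project onto the remaining eigenvectors, and take $V=e^{-3}P$ in (A.7). Then
$$
e^{-3}\sqrt k=\|\operatorname{dist}(e^{-3}Z,\mathcal C)\|_2\le D+e^{-3}\sqrt k/4,
$$
which implies (A.8).

*Step 4: many small eigenvalues.* Otherwise, by (A.6), some interval $(s/e,s]$ with $s\le e^{-3}$ contains $q\ge k/(32N)$ of the $t_j$. Let $P$ be its spectral projection. We claim that the inequalities
$$
D\le\sqrt q/24,\qquad D|a|\le q/16\tag{A.9}
$$
cannot both hold. In view of (A.6), this claim implies (A.8).

Suppose that they both hold. Take $Z$ independent of $Y$, and write
$$
F=8\,\Pi(a/K+SPZ)=8\,(a/K+SPZ+\xi).
$$
By (A.7), $\|\xi\|_2\le s\Delta$.

The vector $Y+F$ lies in $\mathcal C$, and $Y$ minimizes the divergence from $\gamma$ among laws on $\mathcal C$. Write $\mathsf H$ for differential entropy and $\mathsf I$ for mutual information. The minimality of $Y$ gives
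$$
\mathsf I(Z;Y+F)=\mathsf H(Y+F)-\mathsf H(Y)\le\tfrac12\big(\mathbb E|Y+F|^2-\mathbb E|Y|^2\big)=a'\mathbb EF+\tfrac12\|F\|_2^2 .
$$
By (A.9), $a'\mathbb EF\le8D|a|\le q/2$ and $\|F\|_2\le8e^{-3}\sqrt q+8D\le\sqrt q$. Hence $\mathsf I(Z;Y+F)\le q$.

On the other hand,
$$
\hat Z=\tfrac18S^{-1}P\,(Y+F-a-8a/K)=PZ+\tfrac18S^{-1}P(Y-a)+S^{-1}P\xi
$$
is a function of $Y+F$, and $\|\hat Z-PZ\|_2\le\sqrt q/8+e\Delta\le\sqrt q/4$. Compute entropies in the $q$-dimensional range of $P$. Since the normal law maximizes entropy for a given second moment,
$$
\mathsf I(Z;Y+F)\ge\mathsf H(PZ)-\mathsf H(PZ-\hat Z)\ge q\log4>q .
$$
This contradiction proves the claim.

*Step 5: conclusion.* By (A.6), we can take $K$ to be an absolute multiple of $\ell^2$ such that $|a|/K\le\frac12c_1\sqrt k\,\ell^{-3/2}$. Then (A.8) gives $\Delta\ge\frac12c_1\sqrt k\,\ell^{-3/2}$. Since $\log(LK)\le C\log(e\ell)$, the lower bound follows from the definition of $\Delta$. The upper bound is Lemma 1. ∎

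### A.4 Proof of Corollary 1

The estimator $\Pi\delta$ is range-preserving. By Minkowski's inequality, $\sqrt{\rho(\Pi\delta)}\le\sqrt{\rho(\delta)}+\sqrt{V(\delta)}$. ∎

### A.5 Proof of Proposition 1

Let $\delta$ be range-preserving, and let $\nu_i'h=0$. Put $g(t)=\nu_i'\mu(h+t\nu_i)$. Then
$$
e^{t^2/2}g(t)=\mathbb E\big[\nu_i'\delta(h+Z)\,e^{t\nu_i'Z}\big]\tag{A.10}
$$
is the Laplace transform of a nonnegative measure, and so is log-convex.

*(a)* Log-convexity gives $e^{-1/2}g(1)\le\sqrt{g(0)g(2)}\le2g(0)+g(2)/8$. With $b_t=g(t)-t$, this implies
$$
2|b_0|+e^{-1/2}|b_1|+\tfrac18|b_2|\ge e^{-1/2}-\tfrac14 .\tag{A.11}
$$

Let $\nu_1,\dots,\nu_q$ be the orthogonal normals. Choose $h^\circ$ with $\nu_i'h^\circ=0$ for $i\le q$ and $\nu_i'h^\circ=2q$ for $i>q$. Draw $\tau_1,\dots,\tau_q$ independently from $\{0,1,2\}$, with probabilities proportional to $2$, $e^{-1/2}$ and $1/8$. The point $h=h^\circ+\sum_{i\le q}\tau_i\nu_i$ lies in $\mathcal C$. Applying (A.11) conditionally on the other coordinates gives
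$$
\mathbb E|\nu_i'b(h)|\ge\frac{e^{-1/2}-1/4}{2+e^{-1/2}+1/8}>0.13\qquad(i\le q).
$$
Hence $\rho\ge\mathbb E|b(h)|^2\ge0.13^2q\ge q/60$.

*(b)* Suppose $\rho=1$, and take $h=0$. Since $\nu_i\in\mathcal C$, (A.3) gives $g(1)\ge1$ and $g'(1)\le1$. The logarithm of (A.10) lies above its tangent at $t=1$, so
$$
\log g(0)\ge\log g(1)+\tfrac12-\frac{g'(1)}{g(1)}-1\ge-\tfrac32 .
$$
This holds for every $i$. Therefore $1\ge|b(0)|^2\ge pe^{-3}$, and $p\le20$.

*(c)* The upper bound follows from Lemma 1 and $k\le m=J(J+1)/2$. For the lower bound, first let $\Omega$ be the identity, so that $Z$ is a standard normal symmetric matrix. For unit vectors, $\|xx'-yy'\|_F^2\le2|x-y|^2$. The Sudakov–Fernique inequality then gives $\mathbb E\lambda_{\max}(Z)\le\sqrt{2J}$, and concentration gives
$$
\mathbb P\big(\lambda_{\max}(Z)\ge4\sqrt J+t\big)\le e^{-3J-t^2/2}\qquad(t\ge0).
$$

The cone is self-dual. In Lemma 2 take $a=4\sqrt J\,I_J$, $\bar h=a/64$, $U=I_m/64$ and $T=64I_m$. Then $\eta\le e^{-3J}$ and $\varepsilon^2\le2Je^{-3J}$. The left side of the lemma is $m-J^2/4\ge J^2/4$, and the bracket is at most $CJ$. Thus $\rho\ge cJ^2$.

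For general $\Omega$, rescale so that $I\preceq\Omega\preceq\kappa I$, which leaves the cone unchanged. An observation with covariance $I$ can be turned into one with covariance $\Omega$ by adding independent noise. A range-preserving estimator with inflation factor $\rho$ under $\Omega$ thus yields one with factor at most $\kappa\rho$ under $I$. ∎

### A.6 Proof of Theorem 3

*Upper bound in (a).* Let $\rho(\delta)=1$, fix $h\in\mathcal C$, and put $G=I-M(h)\succeq0$. For a unit vector $u\in\mathcal C$, let $f$ be as in (A.3). Then
$$
f(t)=\mathbb E\big[u'(\delta(h+Z)-h-Z)\,e^{tu'Z-t^2/2}\big].
$$
The first factor has second moment at most 4. Expanding the exponential in Hermite polynomials gives $f(t)=\sum_jc_jt^j/\sqrt{j!}$ with $\sum_jc_j^2\le4$.

Let $N=\lceil\log_2(2p)\rceil$, and let $f_N$ be the sum of the terms of degree at most $N$. For $j>N$ we have $j!\ge(N/e)^j$. On the interval $[0,\sqrt N/4]$, therefore,
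$$
|f-f_N|\le2\Big(\sum_{j>N}(e/16)^j\Big)^{1/2}\le2^{1-N}\le1/p .
$$
By (A.3), $|f_N|\le f(0)+1/p$ on this interval. Markov's inequality for the derivative of a polynomial gives $|f'(0)|=|f_N'(0)|\le8N^{3/2}(f(0)+1/p)$. Using (A.3) again and rescaling, we get for every $u\in\mathcal C$
$$
u'Gu\le16N^{3/2}\big(|u|\,u'b(h)+|u|^2/p\big).\tag{A.12}
$$

If $u$ is orthogonal to all the $\nu_i$, then $\pm u\in\mathcal C$. In that case (A.3) gives $u'b=0$ throughout $\mathcal C$, and hence $u'Gu=0$.

Let $u_1,\dots,u_p\in\mathcal C$ be the basis dual to $\nu_1,\dots,\nu_p$ in their span. Its Gram matrix is $\Xi^{-1}$, so
$$
\operatorname{tr}G\le\lambda_{\max}(\Xi)\sum_iu_i'Gu_i,\qquad|u_i|^2\le\frac1{\lambda_{\min}(\Xi)},\qquad\sum_i(u_i'b(h))^2\le\frac1{\lambda_{\min}(\Xi)} .
$$
Summing (A.12) over the $u_i$ yields $\operatorname{tr}G\le16N^{3/2}\kappa(\sqrt p+1)$.

*Lower bound in (a).* For $\delta(x)=x+v(x)$, Stein's identity gives
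$$
u'(I-M(h))u=-2\,\mathbb E_h[u'Dv\,u]-\mathbb E_h(u'v)^2 .\tag{A.13}
$$
The function $\varphi$ satisfies $0<\varphi'<1$, $0<-\varphi''\le1/4$ and $|\varphi'''|\le-\varphi''$. Hence $|\nabla\psi|\le1$. Since $\l\le p$, the matrix $H=-D^2\psi$ satisfies $0\preceq H\preceq I/4$. Since $\varphi$ is increasing, $\mathbb E_h\psi\ge0$ for $h\in\mathcal C$.

Put $f=(u'\nabla\psi)^2+u'Hu$ and $\eta=e^{-49/8}$. For the estimator (2), identity (A.13) gives
$$
u'(I-M(h))u\ge2\eta\,\mathbb E_h[e^{-\psi}f]-\eta^2\,\mathbb E_h[e^{-2\psi}f].
$$
If $u$ is orthogonal to all the $\nu_i$, both sides vanish. Otherwise $f>0$ and
$$
|\nabla f|\le2|u'\nabla\psi|\,|Hu|+u'Hu\le\tfrac32f .
$$
Thus $\log f-2\psi$ is $7/2$-Lipschitz. Concentration and Jensen's inequality give, for $h\in\mathcal C$,
$$
\mathbb E_h[e^{-2\psi}f]\le e^{49/8}\exp\big(\mathbb E_h\log f-2\mathbb E_h\psi\big)\le e^{49/8}\,\mathbb E_h[e^{-\psi}f].
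$$

It follows that $I-M(h)\succeq\eta\,\mathbb E_h[e^{-\psi}H]\succeq0$ on $\mathcal C$, so $\rho(\delta)=1$. At $h=0$ we have $\mathbb E_0\psi=0$, and Jensen's inequality gives
$$
m-\operatorname{tr}M(0)\ge\frac{\eta}{\sqrt{p\l}}\sum_i\mathbb E\big[e^{-\psi(Z)}|\varphi''(\nu_i'Z)|\big]\ge\eta\,e^{\mathbb E\log|\varphi''(Z_1)|}\sqrt{p/\l}.
$$
Finally, $\l\le\kappa$ because $\lambda_{\min}(\Xi)\le1$.

*Part (b).* The upper bound is trivial. For the lower bound, define a unit vector $a$ and a symmetric matrix $B$ by
$$
a'x=\frac{x_m-x_1}{\sqrt2},\qquad x'Bx=\frac14\sum_{i=2}^{m-2}(x_{i+1}-x_i)^2 .
$$
Then $0\preceq B\preceq I$, $Ba=0$ and $\operatorname{tr}B=(m-3)/2$. For $h\in\mathcal C$ we have $\tau:=a'h\ge0$ and $h'Bh\le\tau^2$. Take $\delta(x)=x+v(x)$ with
$$
v(x)=\eta\Big(e^{-a'x-1/2}\,a-\tfrac13e^{-2a'x-2}\,Bx\Big).
$$

Fix $u$, and put $\alpha=a'u$, $\beta=(u'Bu)^{1/2}$ and $w=e^{-\tau}\alpha^2+e^{-2\tau}\beta^2$. The variables $a'X$ and $BX$ are independent, and $|u'Bh|\le\beta\tau$. Using $2|\alpha|\beta\tau\le\beta^2/2+2\alpha^2\tau^2$ and $\tau^2e^{-\tau}\le1$, we obtain
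$$
-\mathbb E_h[u'Dv\,u]=\eta\Big(e^{-\tau}\alpha^2+\tfrac13e^{-2\tau}\big(\beta^2-2\alpha\,u'Bh\big)\Big)\ge\frac{\eta w}{6},
$$
$$
\mathbb E_h(u'v)^2\le C\eta^2\big(e^{-2\tau}\alpha^2+e^{-4\tau}(1+\tau^2)\beta^2\big)\le C\eta^2w .
$$
For a small absolute constant $\eta>0$, (A.13) gives $u'(I-M(h))u\ge\eta w/6$. Hence $\rho(\delta)=1$ and $m-\operatorname{tr}M(0)\ge\eta(m-1)/12$. ∎

### A.7 Proof of Theorem 4

Suppose that $\mathcal R_T(h,u)\le\bar\rho\,u'\Omega u$ for all $h\in\mathcal C_+$ and all $u$, with $\bar\rho<\infty$. Let $Y_n=\sqrt n(T_n-\theta_0)$. The bound on the trimmed risks makes $Y_n$ tight under any one $h\in\mathcal C_+$. By contiguity it is tight under $\theta_0$.

Let $\Delta_n$ be the central sequence in Assumption 1. Along a subsequence, $(Y_n,\Omega\Delta_n)$ converges in distribution under $\theta_0$ to some $(Y,X)$. By Le Cam's third lemma, the limit under $\theta_0+h/\sqrt n$ has density $\exp(h'\Omega^{-1}X-h'\Omega^{-1}h/2)$ with respect to the limit under $\theta_0$. Thus $X\sim\mathcal N(h,\Omega)$, and the conditional law of $Y$ given $X$ does not depend on $h$.

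Put $\delta(X)=\mathbb E[Y\mid X]$. By Jensen's inequality and monotone convergence,
$$
u'M(h)u\le\mathbb E_h\big(u'(Y-h)\big)^2\le\mathcal R_T(h,u)\qquad(h\in\mathcal C_+).\tag{A.14}
$$
By Fatou's lemma, $u'M(h)u$ is lower semicontinuous in $h$. Since $\mathcal C_+$ is dense in $\mathcal C$, we obtain $\rho(\delta)\le\bar\rho$.

In case (a), $\sqrt n\,r(T_n)=RY_n+o_p(1)$ lies in $\mathcal K$ with probability tending to one. Hence $Y\in\mathcal C$ almost surely, $\delta$ is range-preserving, and $\bar\rho\ge\rho^*$. In case (b) we may take $\bar\rho=1$, and the claim follows from (A.14) and the definition of $\Gamma^*$. ∎
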